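# The Reward Need Not Be in Your Data: One-Way Functions Defeat Path-KL Fine-Tuning of Efficient Flow Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Discriminator-guided RL rests on an identity: under the memoryless SDE, path-KL-regularized RL with the log density ratio as reward has the data distribution as its optimum. The identity optimizes over all drifts. We show that it can fail for efficient networks that are able to sample the data exactly, and that no other reward need repair it.

From an exponentially hard one-way function we build a distribution on images with two pixel scales, whose ratio is a large constant. A small network samples it exactly. Take any class of efficient samplers that contains the constant denoisers, keeps no memory besides the noisy state, and takes a step whenever the signal-to-noise ratio doubles. For every reward and KL weight, the SDE output of every near-optimal member is at total variation distance at least $1-\varepsilon$ from the data. The base may be the exact model of any distribution on these images, or a network with a fixed skip connection and a ridge-regularized head fitted to any dataset of them.

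The proof shows that information hidden in the noisy state is charged again at every noise scale, until it costs more than repeating a single image. The cryptographic assumption is necessary in the following sense. For pixels of polynomial bit precision, every efficiently samplable distribution is recovered by some reward and exact base if and only if one-way functions (non-uniform, infinitely often secure) do not exist.

## 1 Introduction

Reinforcement learning (RL) is increasingly used to make flow models reproduce structure that is already in their training data. Beltran-Velez et al. (2026) turn this practice into a method, Discriminator-Guided RL (DRL). KL-regularized RL tilts the base law by $e^{\lambda r}$, so the reward $r=\log(q/p_{\rm base})$ at $\lambda=1$ returns the data law $q$. A discriminator estimates this reward. On their account the network has enough capacity, and the difficulty lies in finding the right objective.

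The regularizer that is optimized, however, is a KL divergence between trajectories. It has the same optimum as the KL between outputs when the drift is unrestricted (Uehara et al., 2024; Domingo-Enrich et al., 2025). A network that can produce the right outputs need not be able to produce the right trajectories. We therefore ask: **(1)** If an architecture can sample the data, does the density-ratio reward lead it there? **(2)** If not, does some other reward?

If one-way functions exist, both answers are negative for efficient samplers whose only memory is the noisy state and which step through every noise scale. Two unconditional inequalities explain why. The first gives a budget. With an exact base, an optimum for any reward spends at most its own output entropy on trajectories, provided the class contains the constant denoisers (Proposition 3.1). The second gives a price. Information hidden in the state is paid for at every noise scale across which it is carried (Proposition 3.2).

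We then construct data whose coarse pixels are a one-way function of the fine pixels. The noise uncovers the coarse pixels first. An efficient sampler must therefore keep the fine pixels hidden in its state, or revise the coarse ones late. Either way the price exceeds the budget (Theorems 4.2 and 4.4). With the KL between outputs, the same architecture recovers $q$.

For DRL with an ideal discriminator, the analysis also describes the failure. On slightly contaminated data, $\lambda=1$ leaves almost all samples invalid, and large $\lambda$ gains validity by losing entropy (Theorem 5.1). Finally, without one-way functions, a smoothed density ratio recovers every efficiently samplable law (Theorem 5.2).

## 2 Preliminaries

**Flow models in signal-to-noise time.** Images lie in a finite set $\mathcal X\subset\mathbb R^d$, with uniform law $u$. For the linear interpolation, the memoryless SDE is
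$$dX_t=\big(2v(X_t,t)-X_t/t\big)\,dt+\sqrt{2(1-t)/t}\;dB_t .$$
Put $s=t^2/(1-t)^2$ and $Y_s=tX_t/(1-t)^2$. The SDE becomes
$$dY_s=D(Y_s,s)\,ds+dW_s,\qquad Y_0=0,\tag{1}$$
where $D=X_t+(1-t)v$ is the denoiser.

A *model* is a law $\mathbb P$ on paths under which $Y_s/s$ converges to an output $X\in\mathcal X$. We write $p$ for the law of $X$, $\mathbb P^x$ for the path law given $X=x$, and $\mathbb P^x_s$ for its marginal at level $s$.

Let $\mathbb B^x$ be the law of $(sx+W_s)_{s\ge0}$. This is the model of the *constant denoiser* $D\equiv x$. The *exact model* of a law $\nu$ is $\mathbb Q_\nu=\sum_x\nu(x)\mathbb B^x$. It solves (1) with the Bayes denoiser of $\nu$ (El Alaoui and Montanari, 2022).

**RL post-training.** Given a base model, a reward $r:\mathcal X\to[-\infty,\infty)$ and $\lambda>0$, the objective is
$$\mathcal J(\mathbb P)=\lambda\,\mathbb E_p[r]-\mathrm{KL}(\mathbb P\,\|\,\mathbb P_{\rm base}).\tag{2}$$
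A model is *$\eta$-optimal* in a class $\mathcal M$ if it belongs to $\mathcal M$ and its value is finite and within $\eta$ of $\sup_{\mathcal M}\mathcal J$. For an exact base, the chain rule gives
$$\mathrm{KL}(\mathbb P\,\|\,\mathbb Q_\nu)=\mathrm{KL}(p\,\|\,\nu)+\Delta(\mathbb P),\qquad \Delta(\mathbb P):=\sum_xp(x)\,\mathrm{KL}(\mathbb P^x\,\|\,\mathbb B^x).\tag{3}$$
We call $\Delta$ the *surcharge*. It does not depend on $\nu$. Logarithms are natural unless marked otherwise, and $H$ is Shannon entropy.

**Samplers.** Circuits are Boolean and may use random coins. They read real numbers by truncating the binary expansion, saturating outside a finite range.

A *sampler* consists of a grid $0=s_0<\dots<s_K$ and circuits $D_0,\dots,D_K$ with independent coins. Its drift on $[s_j,s_{j+1})$ is $D_j(Y_{s_j})$. Here $s_{K+1}=\infty$, and the final denoising call $D_K$ takes values in $\mathcal X$. The *size* of a sampler is the description length of its grid and circuits. Finite-precision networks of any depth are special cases.

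## 3 Motivation: What the Path KL Charges For

The unrestricted optimum of (2) with an exact base has no surcharge. A restricted optimum can have one, but only as much as its diversity pays for.

**Proposition 3.1 (Entropy budget).** *Let $\mathcal M$ contain every $\mathbb B^x$, and let $\mathbb P$ be $\eta$-optimal in $\mathcal M$ for some $r$ and $\lambda$. Then*
$$\mathrm{KL}(\mathbb P\,\|\,\mathbb P_{\rm base})\le\sum_xp(x)\,\mathrm{KL}(\mathbb B^x\,\|\,\mathbb P_{\rm base})+\eta .$$
*If the base is exact, then $\Delta(\mathbb P)\le H(p)+\eta$.*

Neither $r$ nor $\lambda$ appears in the bound, so a stronger reward cannot enlarge the budget.

To see what the budget is spent on, define the *hidden information* at level $s$ by
$$\iota_s(\mathbb P):=\sum_xp(x)\,\mathrm{KL}\big(\mathbb P^x_s\,\|\,\mathcal N(sx,sI)\big).$$
It measures how far the state is from a noised copy of the eventual output. Data processing gives $\iota_s\le\Delta$ at each level. In fact the charges at separated levels add up.

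**Proposition 3.2 (Every noise scale is charged).** *For any model and any positive levels $\sigma_1,\dots,\sigma_L$ with $\sigma_{j+1}\ge4\sigma_j$,*
$$\sum_{j=1}^L\iota_{\sigma_j}(\mathbb P)\le3\,\Delta(\mathbb P).$$

Thus, with an exact base, a near-optimum hides at most $3(H(p)+\eta)/L$ nats at one of any $L$ such levels. We next give data that an efficient model cannot sample while hiding so little. Proofs are in Appendix B.

## 4 Main Result: No Reward Recovers the Data

**The data.** Fix $f:\{\pm1\}^n\to\{\pm1\}^n$ and an integer $b\ge1$, and put $a=2^{-b}$. An image has $n$ coarse and $n$ fine pixels:
$$\mathcal X=\{\pm1\}^n\times\{\pm a\}^n,\qquad V=\{(f(z),az):z\in\{\pm1\}^n\}.$$
Images in $V$ are *valid*, and $q$ is uniform on $V$. The fine pixels are $b$ octaves weaker than the coarse ones.

Call $f$ *$(T,k)$-hard*, where $k>0$, if no circuit of size $T$ finds a preimage of $f(z)$ with probability above $e^{-k}/2$, for uniform $z$. Guessing shows that $2^{-n}\le e^{-k}/2$, so $k<n$.

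**The architectures.** We use one consequence of efficiency: sampling can be resumed from an intermediate state. A model is *$S$-restartable* if every interval $[s',2s']\subset[1,4^b]$ contains a level $s$ at which some circuit $\kappa$ of size $S$ satisfies
$$\mathbb E_{\mathbb P}\,\mathrm{KL}\big(\mathbb P(X\in\cdot\mid Y_s)\,\|\,\kappa(\cdot\mid Y_s)\big)\le1 .\tag{4}$$
An *architecture* is any class $\mathcal M$ of $S$-restartable models that contains all the $\mathbb B^x$.

**Proposition 4.1 (The data are realizable).** *Consider grids that meet every interval $[s',2s']\subset[1,4^b]$. A sampler of size $S_0$ on such a grid is $\mathrm{poly}(S_0,n)$-restartable. On any such grid, the sampler with $D_0=0$ and*
$$D_j(Y)=\big(f(\operatorname{sgn}Y^{\rm fine}),\;a\operatorname{sgn}Y^{\rm fine}\big),\qquad j\ge1,$$
*has output law exactly $q$.*

Suppose that $\mathcal M$ contains this sampler, the base is $\mathbb Q_u$, $r=\log(q/u)$ and $\lambda=1$. With the KL between outputs in place of the path KL, the objective would be $-\mathrm{KL}(p\|q)$. Every $\eta$-optimal model would then satisfy $\mathrm{KL}(p\|q)\le\eta$. The failure below is therefore caused by the surcharge.

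**Standing assumption.** In this section and in Theorem 5.1, $S\ge n+b$ and $f$ is $(S^C,k)$-hard. The absolute constant $C$ covers the cost of drawing a truncated Gaussian input for a circuit of size $S$.

**Theorem 4.2 (The price of diverse valid images).** *Let $0<\tau\le n$ and $b\ge4\log_2(4n/\tau)$, and let $\mathbb P$ be $S$-restartable. Suppose that $\omega p'\le p$, where $\omega\in(0,1]$ and $p'$ is a law on $V$. Then*
$$\omega\,\big(k-\tau-\mathrm{KL}(p'\|q)\big)\le\frac{24\,\Delta(\mathbb P)}{b}+2 .\tag{5}$$
*In particular, if $b\ge4\log_2(8n/k)$, then*
$$1-\mathrm{TV}(p,q)\le\frac{48\,\Delta(\mathbb P)}{bk}+\frac6k .\tag{6}$$

This holds however the model was trained. When $k$ is proportional to $n$, sampling $q$ costs $\Omega(bn)$ nats of path KL from any exact base. The KL between outputs is only $\mathrm{KL}(q\|u)=n\log2$.

**The base.** DRL is meant to correct an imperfect base, so we also allow inexact ones. Let $\mathrm D_2(P\|Q)=\log\mathbb E_P[dP/dQ]$. A base is *$E$-regular* if
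$$\mathrm D_2(\mathbb P_{\rm base}\|\mathbb Q_u)\le E\quad\text{and}\quad\mathrm D_2(\mathbb Q_u\|\mathbb P_{\rm base})\le E .$$
Matching with a skip connection and weight decay on the head produces such a base, whatever the training data.

**Proposition 4.3 (Every dataset gives a regular base).** *Let $a_i\in\{1,a\}$ be the amplitude of pixel $i$. Let $h(Y,s)$ be any measurable trunk with $\|h\|\le1$, and take the denoiser*
$$D^{(i)}(Y,s)=\operatorname{clip}_{[-a_i,a_i]}\big(a_i\tanh(a_iY_i)+\langle\theta_i(s),h(Y,s)\rangle\big),$$
*with measurable heads $\theta_i$. Let $X$ have any law on $\mathcal X$, and let $0<\mu\le1/2$. Suppose that each $\theta_i(s)$ does at least as well as the zero head on*
$$\mathbb E\big(D^{(i)}(sX+W_s,s)-X_i\big)^2+\mu\|\theta_i(s)\|^2 .$$
*Then the model (1) is $E$-regular with $E=16n\log(2/\mu)$.*

The trunk may be trained on the same data, and may contain any pretrained representation.

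**Theorem 4.4 (No reward recovers the data).** *Let $b\ge4\log_2(8n/k)$. Let the base be $E$-regular, or let it be the exact model of any law on $\mathcal X$ and set $E=0$. For every architecture, every reward and every $\lambda>0$, each $\eta$-optimal model satisfies*
$$\mathrm{TV}(p,q)\ \ge\ 1-\frac{48\,(6n+3E+2\eta)}{bk}-\frac6k .$$

Two cases are of interest. In both, $E$ and $\eta$ may be $O(n)$, which allows an optimization error of a constant number of nats per pixel.

- Suppose $f$ is exponentially hard, meaning $(2^{cn},cn)$-hard for some $c>0$. For each $\varepsilon>0$, a sufficiently large constant $b$ gives $\mathrm{TV}(p,q)\ge1-\varepsilon$ for all large $n$. This holds for sizes up to $S=2^{cn/C}$.
- Suppose $f$ is any one-way function. Then $b=n$ and $k=\log n$ give $\mathrm{TV}(p,q)\ge1-O(1/\log n)$ for each polynomial $S$, at the lengths where $f$ is hard.

Proofs for this section are in Appendix C.

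## 5 Consequences for Discriminator-Guided RL

**The KL Weight Trades Validity for Diversity.** We now give DRL a perfect discriminator. For the data $q$, its logit is $-\infty$ on invalid images. A small amount of contamination makes the logit finite and shows the role of $\lambda$.

**Theorem 5.1 (The ideal discriminator).** *Let $n\ge2$ and let the base be $\mathbb Q_u$. Let $\mathbb P$ be $\eta$-optimal in an architecture $\mathcal M$.*

*(a) Suppose $r=\log(q/u)$ and $b\ge4\log_2(4n)$. For every $\lambda>0$, all outputs are valid and*
$$(1-24/b)\,H(p)\le n\log2-k+3+24\eta/b .$$

*(b) Suppose $r=\log(\tilde q/u)$, where $\tilde q=(1-1/n)q+u/n$. Assume $b\ge\max\{24,\,4\log_2(8n/k)\}$, $\eta\le n/2$ and $\mathbb Q_u\in\mathcal M$. If $\lambda=1$, then*
$$p(V)\,(k/2-\log n)\le\eta+3 .$$
*If $\lambda\ge6$, then*
$$p(V)\ge1-3/\lambda,\qquad H\big(p(\cdot\mid V)\big)\le H(q)-k/2+96n/b+4 .$$

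Take $k=cn$, $b$ large and $\eta=o(n)$. In (b), the weight prescribed by the density-ratio identity leaves a vanishing fraction of valid images. Larger weights restore validity and lose $\Omega(n)$ nats of entropy. Beltran-Velez et al. (2026) also find that weights above one help and that very large weights reduce coverage. We do not claim that this mechanism causes their observation.

Part (a) is most extreme when $f$ is a random permutation available as an oracle. Our proofs apply unchanged to circuits with oracle gates. An algorithm with $A$ bits of advice and $T$ queries inverts such a permutation with probability $O(AT/2^n)$, up to factors polynomial in $n$ (Coretti et al., 2018). For most permutations we may therefore take $k=n\log2-O(\log S)$. If also $b\ge48$, then (a) gives $H(p)=O(\log S+\eta)$, against $H(q)=n\log2$.

**One-Way Functions Are Necessary.** A *format* is a product of finite sets of multiples of $2^{-\ell}$ in $[-1,1]$, where $\ell$ and the total description length are polynomial in $n$. A sequence of laws $q_n$ on formats is *samplable* if polynomial-size circuits draw from it. Let $\mathcal N(S)$ be the class of samplers of size at most $S$ on the grid $0,1,2,4,\dots,4^\ell$.

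Call $(q_n)$ *recoverable* if there are exact bases, rewards, weights and a polynomial $S$ with the following two properties. The class $\mathcal N(S(n))$ contains the constant denoisers, and the largest value of $\mathrm{TV}(p,q_n)$ among its $(1/n)$-optimal members tends to zero.

We call a polynomial-size family $f_n:\{\pm1\}^n\to\{\pm1\}^n$ *one-way* if, for every polynomial $T$, there are infinitely many $n$ at which no circuit of size $T(n)$ inverts it with probability above $1/T(n)$.

**Theorem 5.2 (When a reward always exists).** *Every samplable sequence is recoverable if and only if one-way functions do not exist. In that case the uniform base, $\lambda=1$ and the reward $\log(q_n'/u)$ suffice, where $q_n'=(1-2^{-n})q_n+2^{-n}u$.*

Proofs for this section are in Appendix D.

## 6 Related Work

**Path-space fine-tuning.** Uehara et al. (2024) and Domingo-Enrich et al. (2025) identify the unrestricted optimum of the path objective. The decomposition (3) is standard; see, for example, Passaro et al. (2026). Loss of diversity under RL is documented for image models (Liu et al., 2026), and Dymetman (2026) examines the limits of KL control with binary rewards. Theorem 4.4 covers all rewards, including when the target output law is realizable.

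**Hardness of tilting and denoising.** Gupta et al. (2024) use one-way functions to show that posterior sampling is intractable, and Moitra et al. (2026) prove hardness for certain quadratic rewards. Their targets are hard for every algorithm, whereas ours is easy to sample. Gupta et al. also discuss the law of $(z,f(z))$. Their hard instance places the seed at the coarse scale, the reverse of our arrangement.

The closest work is Montanari and Vu (2025). Under conjectured information-computation gaps, they exhibit samplable laws on which near-optimal efficient denoisers sample incorrectly. They observe that a drift with poor denoising loss can sample correctly, and they show that a small path KL to the exact process yields an efficient denoiser. This leaves open whether RL would accept a large path KL in return for correct outputs. Settling that requires a lower bound exceeding the entire entropy of the target, which Theorem 4.2 supplies by accumulating costs across noise levels.

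**Accessible entropy.** Haitner et al. (2009) show that an efficient generator of $(f(z),z)$ cannot access all of its entropy in that order. Agrawal et al. (2019) give a formulation in terms of KL divergence. Our single-level Lemma C.1 adapts their idea to Gaussian noise. The accumulation across levels uses the Gaussian Hölder inequality of Chen, Dafnis and Paouris (2015).

## 7 Conclusions

Under the path KL, an efficient network may be able to generate the data and still not be led there by any reward. If one-way functions exist, this happens on two-scale data for the samplers studied here, even with an exact base and global optimization. A better discriminator or representation cannot help on these data, because it only changes the reward. Regularizing the output law removes the obstruction.

Two questions remain. One is how large the surcharge is for trained image models. The other is whether a sequence of RL stages, each using the previous one as its reference, can avoid it.

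# Appendix

## A Limitations

**Scope of the construction.** The data are a worst-case construction and the constants are large. We make no claim about natural images. The theorems concern outputs of the memoryless SDE, on which the objective is defined, and not those of the ODE sampler. Inexact bases are covered only when they are regular.

**Persistent seeds.** A sampler that reads the same random seed at every step need not be restartable, and it may be both optimal and correct. A reward still cannot single it out. When the penalty is the expected control energy, its objective is an average over seeds, so some fixed seed does at least as well. If the fixed-seed models form an architecture, that model is also near-optimal, and Theorem 4.4 applies to it.

## B Proofs for Section 3

We repeatedly use the Donsker–Varadhan inequality
$$\mathbb E_PF\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^F .\tag{7}$$
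Taking $F=\log(dQ/dR)$ and adding $\mathrm{KL}(P\|Q)$ to both sides gives
$$\mathrm{KL}(P\|R)\le2\,\mathrm{KL}(P\|Q)+\mathrm D_2(Q\|R).\tag{8}$$

### B.1 Proof of Proposition 3.1

*Intuition.* Draw one output of the model and repeat it forever. On average this earns the same reward, so it cannot have a much smaller penalty.

*Proof.* Since $\mathcal J(\mathbb P)$ is finite, $r$ is finite on the support of $p$. For each $x$ in that support,
$$\lambda\mathbb E_pr-\mathrm{KL}(\mathbb P\|\mathbb P_{\rm base})\ge\lambda r(x)-\mathrm{KL}(\mathbb B^x\|\mathbb P_{\rm base})-\eta .$$
Average over $x\sim p$. The reward terms cancel, which gives the first claim.

If the base is $\mathbb Q_\nu$, then $p\ll\nu$ and $\mathrm{KL}(\mathbb B^x\|\mathbb Q_\nu)=-\log\nu(x)$. By (3), the first claim reads
$$\mathrm{KL}(p\|\nu)+\Delta\le\mathrm{KL}(p\|\nu)+H(p)+\eta .\qquad\square$$

### B.2 Proof of Proposition 3.2

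*Intuition.* Given the output, the noise at levels a factor four apart is only weakly correlated. Keeping the state atypical at all of them is a separate expense each time.

*Proof.* We use the following case of Chen, Dafnis and Paouris (2015, Theorem 1(i)). Let $Z_1,\dots,Z_L$ be standard Gaussian vectors that are jointly Gaussian, with joint covariance at most $3I$. Then, for nonnegative measurable $F_j$,
$$\mathbb E\prod_jF_j(Z_j)\le\prod_j\big(\mathbb EF_j(Z_j)^3\big)^{1/3}.$$

Assume $\Delta<\infty$ and fix $x$ with $p(x)>0$. Put $Z_j=(Y_{\sigma_j}-\sigma_jx)/\sqrt{\sigma_j}$. Under $\mathbb B^x$ each $Z_j$ is standard Gaussian. For $i\le j$, the cross-covariance is $\sqrt{\sigma_i/\sigma_j}\,I$, and $\sqrt{\sigma_i/\sigma_j}\le2^{-(j-i)}$. Every row sum of the joint covariance is thus at most $3$, so the inequality applies.

Let $\rho_j$ be the density of $Z_j$ under $\mathbb P^x$ with respect to the standard Gaussian. Taking $F_j=\rho_j^{1/3}$ gives $\mathbb E_{\mathbb B^x}\prod_j\rho_j(Z_j)^{1/3}\le1$. By (7),
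$$\frac13\sum_j\mathrm{KL}\big(\mathbb P^x_{\sigma_j}\|\mathcal N(\sigma_jx,\sigma_jI)\big)=\frac13\sum_j\mathbb E_{\mathbb P^x}\log\rho_j(Z_j)\le\mathrm{KL}(\mathbb P^x\|\mathbb B^x).$$
Average over $x\sim p$. $\square$

## C Proofs for Section 4

### C.1 Proof of Proposition 4.1

The states at grid times form a Markov chain. Hence the law of $X$ given $Y_{s_j}$ is obtained by running the remaining steps.

The finite step sizes lie in $[2^{-S_0},2^{S_0}]$, the drifts are at most $2^{S_0}$, and each circuit reads $O(S_0)$ digits per coordinate. Every new state contains fresh Gaussian noise of variance at least $2^{-S_0}$. A simulation with $\mathrm{poly}(S_0,n)$ digits can therefore be coupled to the true run so that all circuit inputs agree, except with probability $4^{-n}=1/|\mathcal X|$.

Call this simulation $\kappa'$, and put $\kappa=(\kappa'+u)/2$. Then
$$\mathbb P(X=x\mid Y_{s_j})\le\kappa'(x\mid Y_{s_j})+u(x)=2\kappa(x\mid Y_{s_j}).$$
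So the KL in (4) is at most $\log2$.

For the displayed sampler, the fine coordinates evolve independently of one another. Each has a continuous law that is symmetric about zero. Thus $z=\operatorname{sgn}Y^{\rm fine}_{s_K}$ is uniform, and the output is $(f(z),az)$. $\square$

### C.2 One noise level

*Intuition.* When $1\ll s\ll a^{-2}$, a noised image shows its coarse part $y$ and almost nothing of its fine part. Anyone who knows $y$ can imitate such a state and restart the sampler from it. If the sampler hides little, this inverts $f$.

**Lemma C.1.** *Suppose (4) holds at a level $s\in[1,4^b]$ with a circuit $\kappa$ of size $S$. Let $\omega$ and $p'$ be as in Theorem 4.2. Then*
$$\omega\big(k-\mathrm{KL}(p'\|q)-na^2s-2ne^{-s/2}\big)\le4\,\iota_s(\mathbb P)+2 .$$

*Proof.* Assume $\iota_s(\mathbb P)<\infty$. Write $Y=Y_s$, and let $y$ denote the coarse part of $X$. Let $\mathbb E'$ be expectation under $\sum_xp'(x)\mathbb P^x$, and set
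$$\iota'=\sum_xp'(x)\,\mathrm{KL}\big(\mathbb P^x_s\|\mathcal N(sx,sI)\big).$$
Since $\omega p'\le p$, we have $\omega\iota'\le\iota_s(\mathbb P)$. Also,
$$\omega\,\mathbb E'F\le\mathbb E_{\mathbb P}[\mathbf 1_{X\in V}F]\qquad\text{for all }F\ge0.\tag{9}$$

Let $V_y$ be the set of valid images with coarse part $y$. Define
$$g(y,Y)=\kappa(V_y\mid Y),\qquad\bar g(y,Y)=\mathbb P(X\in V_y\mid Y),$$
$$w(y,Y)=\prod_{i\le n}\big(1+e^{-2y_iY_i}\big)^{-1}.$$
The product runs over the coarse coordinates, and $\sum_yw(y,Y)=1$.

**Step 1: Hardness makes $g$ small.** Let $N_y=\mathcal N(s(y,0),sI)$. Given $y=f(z)$, an inverter draws $Y\sim N_y$, runs $\kappa$, and returns the signs of the fine part. It succeeds whenever $\kappa$ lands in $V_y$.

A circuit of size $S^C$ implements this inverter up to total variation error $2^{-n}\le e^{-k}/2$. Therefore
$$\mathbb E_{X\sim q}\,\mathbb E_{Y\sim N_y}\,g(y,Y)\le e^{-k}.$$

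We have $\mathrm D_2(\mathcal N(sx,sI)\|N_y)=na^2s$. By the chain rule and (8), the law of $(X,Y)$ under $\mathbb E'$ has divergence at most $\mathrm{KL}(p'\|q)+2\iota'+na^2s$ from the law in the last display. Applying (7) with $F=\log g$ gives
$$k\le\mathrm{KL}(p'\|q)+2\iota'+na^2s+\mathbb E'\log(1/g).\tag{10}$$
We bound the last term by writing $1/g=(1/w)(w/\bar g)(\bar g/g)$.

**Step 2: The state shows the coarse part.** Under $\mathcal N(sx,sI)$, the variables $y_iY_i$ are independent with law $\mathcal N(s,s)$. Since $w^{-1/2}\le\prod_i(1+e^{-y_iY_i})$, the mean of $w^{-1/2}$ is at most $(1+e^{-s/2})^n$. Apply (7) with $F=\frac12\log(1/w)$ for each $x$, and average:
$$\mathbb E'\log(1/w)\le2\iota'+2ne^{-s/2}.$$

**Step 3: The model completes its own states.** By (9), conditioning on $Y$,
$$\omega\,\mathbb E'[w/\bar g]\le\mathbb E_{\mathbb P}\sum_{y:\,\bar g(y,Y)>0}w(y,Y)\le1 .$$
Jensen's inequality gives $\mathbb E'\log(w/\bar g)\le\log(1/\omega)$.

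**Step 4: The circuit imitates the model.** For probability vectors $\alpha$ and $\beta$, the bound $\log_+t\le t/e$ gives
$$\sum_i\alpha_i\log_+\frac{\alpha_i}{\beta_i}=\mathrm{KL}(\alpha\|\beta)+\sum_i\alpha_i\log_+\frac{\beta_i}{\alpha_i}\le\mathrm{KL}(\alpha\|\beta)+\frac1e .$$
Apply this to the masses that $\mathbb P(X\in\cdot\mid Y)$ and $\kappa(\cdot\mid Y)$ give to the sets $V_y$ and $\mathcal X\setminus V$. Data processing, (4) and (9) yield
$$\omega\,\mathbb E'\log(\bar g/g)\le1+1/e .$$

Insert Steps 2–4 into (10) and multiply by $\omega$. The constant terms total at most $\omega\log(1/\omega)+1+1/e\le1+2/e<2$. $\square$

### C.3 Proof of Theorem 4.2

Put $m=4n/\tau\ge4$ and $L=\lceil b/2\rceil$. Consider the window
$$\mathcal I=[\,2\log m,\ 2\cdot4^b/m\,]\subset[1,4^b].$$
For $s\in\mathcal I$, both $2ne^{-s/2}$ and $na^2s$ are at most $\tau/2$.

The hypothesis on $b$ says that $m^2\le2^{b/2}$. Hence
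$$8^L\,m\log m\le2^{3(b+1)/2}\,2^{b/2}\le4^{b+1}.$$
It follows that the intervals $[\,2\cdot8^{j-1}\log m,\ 4\cdot8^{j-1}\log m\,]$, for $1\le j\le L$, lie in $\mathcal I$.

In each interval choose a level $\sigma_j$ at which (4) holds. Then $\sigma_{j+1}\ge4\sigma_j$. By Proposition 3.2, some $j$ has
$$\iota_{\sigma_j}\le3\Delta/L\le6\Delta/b .$$
Lemma C.1 at this level gives (5).

For (6), let $\omega=\sum_x\min\{p(x),q(x)\}=1-\mathrm{TV}(p,q)$. We may assume $\omega>0$. Take $p'=\min\{p,q\}/\omega$ and $\tau=k/2$. Since $p'\le q/\omega$,
$$\omega\,\mathrm{KL}(p'\|q)\le\omega\log(1/\omega)\le1 .$$
Thus (5) gives $\omega k/2\le24\Delta/b+3$, which is (6). $\square$

### C.4 Proof of Proposition 4.3

The skip connection $a_i\tanh(a_iY_i)$ is the Bayes denoiser of $u$. By symmetry, its squared error has the same mean for $X_i=a_i$ as for $X_i=-a_i$. Its loss therefore does not depend on the dataset.

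Under $u$, this loss is at most that of $a_i\operatorname{sgn}Y_i$, which is at most $2a_i^2e^{-a_i^2s/2}$. Comparison with the zero head gives
$$\mu\|\theta_i(s)\|^2\le2a_i^2e^{-a_i^2s/2}.$$

Let $\delta$ be the difference between $D$ and the skip connection. Clipping is $1$-Lipschitz and fixes the skip connection, so $|\delta_i|\le\min\{2a_i,\|\theta_i(s)\|\}$. Substituting $t=a_i^2s$, we get
$$\int_0^\infty\sup_Y\delta_i^2\,ds\le\int_0^\infty\min\{4,\,2e^{-t/2}/\mu\}\,dt=8\log\frac e{2\mu}\le8\log\frac2\mu .$$
Summing over the $2n$ pixels gives $\int_0^\infty\|\delta\|^2ds\le E$ along every path.

By Girsanov's theorem, the base is equivalent to $\mathbb Q_u$ on the whole time axis. In particular, it is a model. In either direction, the density is $\exp(M_\infty-\frac12\langle M\rangle_\infty)$ for a martingale $M$ with $\langle M\rangle_\infty\le E$. Its square is at most $e^E\exp(2M_\infty-2\langle M\rangle_\infty)$, which has mean at most $e^E$. $\square$

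### C.5 Proof of Theorem 4.4

For an exact base, Proposition 3.1 gives $\Delta\le2n\log2+\eta$.

For an $E$-regular base, (8) and $\mathrm{KL}(\mathbb B^x\|\mathbb Q_u)=2n\log2$ give
$$\mathrm{KL}(\mathbb B^x\|\mathbb P_{\rm base})\le4n\log2+E .$$
Now use (3), then (8), then Proposition 3.1:
$$\Delta\le\mathrm{KL}(\mathbb P\|\mathbb Q_u)\le2\,\mathrm{KL}(\mathbb P\|\mathbb P_{\rm base})+E\le8n\log2+3E+2\eta .$$

In both cases $\Delta\le6n+3E+2\eta$. Substitute this into (6). $\square$

## D Proofs for Section 5

### D.1 Proof of Theorem 5.1

Since $q$ is uniform on $2^n$ images, every law $p'$ on $V$ has $\mathrm{KL}(p'\|q)=n\log2-H(p')$.

**Part (a).** A finite objective forces $p(V)=1$. Apply (5) with $\omega=\tau=1$ and $p'=p$, and use $\Delta\le H(p)+\eta$:
$$k-1-n\log2+H(p)\le24\,(H(p)+\eta)/b+2 .$$
Rearranging proves the claim.

**Part (b).** Up to an additive constant, which we drop, $r=\rho\,\mathbf 1_V$, where
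$$\rho=\log\big(1+(n-1)2^n\big)\in[\,n\log2,\ n\log2+\log n\,].$$
Put $\omega=p(V)$, and let $p'=p(\cdot\mid V)$ when $\omega>0$.

Let $\lambda=1$. We may assume $\omega>0$. Splitting the sum over $V$ and its complement gives
$$\mathrm{KL}(p\|u)\ge\omega\big(n\log2+\mathrm{KL}(p'\|q)\big)-\log2 .$$
Since $b\ge24$, (5) with $\tau=k/2$ gives $\Delta\ge\omega(k/2-\mathrm{KL}(p'\|q))-2$. Adding these bounds and using (3),
$$\mathrm{KL}(\mathbb P\|\mathbb Q_u)\ge\omega\,(n\log2+k/2)-3 .$$
The base has a nonnegative objective, so $\rho\omega-\mathrm{KL}(\mathbb P\|\mathbb Q_u)\ge-\eta$. Hence $\omega(k/2-\log n)\le\eta+3$.

Let $\lambda\ge6$. Comparison with $\mathbb B^x$ for a valid $x$ gives
$$\lambda\rho\,(1-\omega)+\mathrm{KL}(\mathbb P\|\mathbb Q_u)\le2n\log2+\eta\le2n .$$
Thus $1-\omega\le3/\lambda\le1/2$ and $\Delta\le2n$. By (5) with $\tau=k/2$,
$$\mathrm{KL}(p'\|q)\ge k/2-96n/b-4 .\qquad\square$$

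### D.2 Proof of Theorem 5.2

**If one-way functions exist.** Use the data of Section 4 with $b=\ell=n$, and fix a polynomial $S$. By Proposition 4.1, all members of $\mathcal N(S(n))$ are $S_1(n)$-restartable for some polynomial $S_1\ge2n$.

For infinitely many $n$, the function $f_n$ is $(S_1^C,\log n)$-hard. At those lengths Theorem 4.4 gives $\mathrm{TV}(p,q_n)\ge1-O(1/\log n)$ for every exact base, reward and weight. So this samplable sequence is not recoverable.

**If they do not exist.** We use the theorem of Impagliazzo and Luby (1989), together with the amplification of Yao (1982), in the following form. Let $(X,Z)$ be samplable by polynomial-size circuits, and let $\epsilon$ be inverse polynomial. For all large $n$ there is a polynomial-size circuit $I$ such that $(I(Z),Z)$ is within total variation $\epsilon$ of $(X,Z)$.

*Intuition.* This provides approximate posterior samples at every level. The path KL is sensitive to rare large errors, so we also reject implausible samples.

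**Step 1: The ideal sampler.** Write $q'=q'_n$. Under $\mathbb Q_{q'}$, the law of $X$ given the path up to $s_j$ is
$$\pi_j(x\mid Y)\propto q'(x)\exp\sum_i\psi_i(x_i),\qquad\psi_i(t)=tY_i-s_jt^2/2,\quad Y=Y_{s_j}.$$
Given $X$, the next segment is Brownian motion with drift $X$. Hence the ideal sampler that draws $D_j\sim\pi_j$ at every step has path law $\mathbb Q_{q'}$.

**Step 2: Approximate posteriors.** Put $M=2\log|\mathcal X|+2n\log2+1$. Let $\tilde Y$ be $Y$ truncated to precision at most $2^{-n}/d$ and saturated at $\pm R$. Choose $R\ge s_K+2^\ell(M+1)$, with polynomially many digits, so that saturation has probability at most $2^{-n}$ under $\mathbb Q_{q'}$.

The pair $(X,\tilde Y)$ is samplable up to error $2^{-n}$. Within an unsaturated cell, $\sum_i\psi_i(x_i)$ varies by at most $2^{-n}$. Therefore $\pi_j(\cdot\mid Y)$ is within $O(2^{-n})$ of the law of $X$ given $\tilde Y$. The circuit $I$ thus samples $\pi_j$ with mean total variation error $O(\epsilon+2^{-n})$.

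**Step 3: Reject implausible samples.** Call $x$ *plausible* if $\psi_i(x_i)\ge\max\psi_i-M$ for every $i$. Here $\psi_i$ is evaluated at $\tilde Y$ and maximized over the values of pixel $i$. Let $\kappa_j$ run $I$ and replace any output that is not a plausible image by the coordinatewise maximizer.

We have $\min q'\ge2^{-n}/|\mathcal X|$. Without saturation, the implausible images therefore have $\pi_j$-mass at most
$$|\mathcal X|^2\,2^n\,e^{-(M-1)}=2^{-n}.$$
So the mean error of $\kappa_j$ is still $O(\epsilon+2^{-n})$.

At a saturated coordinate, the choice of $R$ leaves only the extreme pixel value plausible, and that value maximizes the true $\psi_i$. Hence, for every real $Y$, each plausible $x$ satisfies
$$\pi_j(x\mid Y)\ge e^{-d(M+1)}\,2^{-n}/|\mathcal X|=:e^{-M'}.$$
It follows that $\kappa_j\le e^{M'}\pi_j$ everywhere. The number $M'$ is polynomial in $n$ and does not depend on $\epsilon$.

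**Step 4: Bound the path KL.** Let $\mathbb P$ be the sampler that uses the $\kappa_j$. Compare the joint laws of the drifts and the path under this sampler and the ideal one. Their total variation distance is $O((K+1)(\epsilon+2^{-n}))$, and their density ratio is at most $e^{(K+1)M'}$.

For $1\le t\le e^A$ we have $t\log t\le(1+A)(t-1)$. With data processing, this gives
$$\mathrm{KL}(\mathbb P\|\mathbb Q_{q'})\le\big(1+(K+1)M'\big)\cdot O\big((K+1)(\epsilon+2^{-n})\big).$$
Since $K=2\ell+1$ is polynomial, an inverse polynomial $\epsilon$ makes the right side at most $1/n$ for large $n$.

Choose a polynomial $S$ so that $\mathcal N(S(n))$ contains $\mathbb P$ and the constant denoisers. With base $\mathbb Q_u$, $\lambda=1$ and $r=\log(q'/u)$, equation (3) gives
$$\mathcal J(\cdot)=-\mathrm{KL}(\cdot\,\|\,\mathbb Q_{q'}).$$
Every $(1/n)$-optimal member therefore has $\mathrm{KL}(p\|q')\le2/n$. By Pinsker's inequality, $\mathrm{TV}(p,q_n)\le n^{-1/2}+2^{-n}$. $\square$
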